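# Inertia-preserving ℓ-ifications of matrix polynomials and semidefinite Hermitian determinantal representations of ternary forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured block-Kronecker $\ell$-ifications keep the symmetries of a matrix polynomial, but they are indefinite even where the polynomial is positive definite. We study $\ell$-ifications that preserve inertia, in the sense that they only add positive eigenvalues to the Hermitian values of the polynomial. For complex polynomials of grade $k$ in one parameter and a proper divisor $\ell$ of $k$, we prove that generalized companion $\ell$-ifications with this property exist if and only if $\ell$ is even. Our formula is quadratic in the coefficients, and no affine formula exists.

The main result concerns two parameters. An $n\times n$ Hermitian matrix of ternary forms of degree $2d$ has an inertia-preserving strong quadratification of size $dn$, provided that its determinant is squarefree and its minors of order $n-1$ generate all forms of degree $2dn$. Both conditions hold generically, and the second is automatic for $n=1$. We deduce that every nonnegative ternary form of degree $2d$ is the determinant of a $d\times d$ complex Hermitian matrix of quadratic forms that is positive semidefinite at all real points. This is known to fail for real symmetric matrices, and for $d\ge2$ it fails in four or more variables.

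## 1. Introduction

The eigenvalue problem for a matrix polynomial

$$P(\lambda)=\sum_{j=0}^k\lambda^jP_j,\qquad P_0,\dots,P_k\in\mathbb C^{n\times n},\tag{1.1}$$

is usually reduced to that of a *strong $\ell$-ification*, a larger polynomial of grade $\ell<k$ with the same finite and infinite elementary divisors [5, 8]. When $P$ is Hermitian, alternating or palindromic, the reduction should keep this structure. De Terán, Hernando and Pérez [6] achieved this, whenever $k/\ell$ is odd, with block-Kronecker polynomials. In the Hermitian case these have the form

$$\begin{bmatrix}M&K^*\\K&0\end{bmatrix}.\tag{1.2}$$

A Hermitian polynomial also has an inertia at each real point, and the same holds for $*$-even and $*$-palindromic polynomials on the imaginary axis and the unit circle. The inertia says whether $P$ is a spectral density, whether its leading coefficient is definite, and where the inequality $P\succeq0$ holds. The zero block makes (1.2) indefinite everywhere, so none of these properties passes to it. Linearizations cannot help, since a nonzero homogeneous pencil is never positive semidefinite at all real points. Positivity is therefore a structure for which grades $\ell>1$ are indispensable.

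We call an $\ell$-ification *inertia-preserving* if, at each of these points, it has as many negative and as many zero eigenvalues as $P$ (Definition 2.3). We ask:

- **(Q1)** For which $k$ and $\ell$ are there inertia-preserving generalized companion $\ell$-ifications?
- **(Q2)** Do polynomials in two parameters, that is, matrices of ternary forms, have inertia-preserving quadratifications with the same determinant?

Question (Q2) is already significant for $n=1$. Real plane curves have linear Hermitian determinantal representations [16], but a representation that is definite at some point exists only in the hyperbolic case, where it is given by the Helton–Vinnikov theorem [10]. For nonnegative forms one must turn to quadratic entries. Quarez [15] and Buckley and Šivic [3] studied whether a nonnegative ternary form is the determinant of a positive semidefinite *real symmetric* matrix of quadratic forms. Brüser and Kummer [2] proved this for smooth positive quartics and disproved it for the Robinson sextic. It also fails for some singular quartics [15]. We know of no earlier theorem, with real or complex entries, that covers even the general positive form of some degree larger than four.

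We answer (Q1) for all the structures of [6] that are defined by the conjugate transpose. For a proper divisor $\ell$ of $k$, such $\ell$-ifications exist exactly when $\ell$ is even, and they cannot be affine in $P_0,\dots,P_k$ (Corollary 3.3 and Theorem 5.1). Our starting point is the palindromic quartic example in [6, §5], which derives from Huang, Lin and Su [11]. Its trailing block, unlike that of (1.2), is definite on the unit circle.

Our main result, Theorem 4.1, answers (Q2) affirmatively for every squarefree real ternary form of even degree, and for generic Hermitian matrices of ternary forms of any size and even degree. Thus a plane region $\{f\ge0\}$, with $f$ squarefree of degree $2d$, is described by a $d\times d$ quadratic matrix inequality, with no hyperbolicity assumption. Moreover, **every nonnegative ternary form is the determinant of a positive semidefinite complex Hermitian matrix of quadratic forms** (Theorem 4.7).

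For the proof we build a two-parameter analogue of (1.2) from nonreal points of the curve $\det P=0$, and replace its zero block by $-\varepsilon I$. This changes the determinant, and we show that moving the points restores it exactly. Using points of a curve to obtain determinantal representations is classical [1, 4], and conjugate sets of points are used in [14] for linear Hermitian ones. Adding a large multiple of $K^*K$ to gain positivity is the idea of Finsler's lemma. Jindal and Zalar [12] apply it with a Kronecker pencil to reduce positivity certificates in one variable to the quadratic case.

Section 2 fixes the definitions. Section 3 treats one parameter and Section 4 treats two. Section 5 contains the nonexistence results, and Section 6 lists what remains open.

## 2. Preliminaries

We work over $\mathbb C$. We identify (1.1), of grade $k$, with the matrix of binary forms $P(x)=\sum_jx_1^jx_2^{k-j}P_j$. A *ternary* matrix polynomial of grade $k$ is a matrix of forms of degree $k$ in $x=(x_1,x_2,x_3)$. The operations $\top$ and $*$ act on coefficients only, so $P^*(x)=P(\bar x)^*$. We write $\operatorname{rev}_kP(\lambda)=\lambda^kP(1/\lambda)$.

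### 2.1. Strong ℓ-ifications

**Definition 2.1.** A polynomial $L(\lambda)$ of grade $\ell$ is an *$\ell$-ification* of $P(\lambda)$ if it is unimodularly equivalent to $\operatorname{diag}(P,I_r)$ for some $r\ge0$. It is *strong* if $\operatorname{rev}_\ell L$ is also an $\ell$-ification of $\operatorname{rev}_kP$ [5]. For ternary polynomials, we call $L$ a *strong $\ell$-ification* of $P$ if $L(\lambda a+b)$ is a strong $\ell$-ification of $P(\lambda a+b)$ for all linearly independent $a,b\in\mathbb C^3$. For $\ell=2$ we speak of *quadratifications*.

Following [6], a *generalized companion $\ell$-ification* is a template of grade $\ell$ with $\frac k\ell\times\frac k\ell$ blocks, whose coefficients are polynomials in $P_0,\dots,P_k$, and which is a strong $\ell$-ification of every polynomial (1.1).

**Lemma 2.2.** *Let $L$ and $P$ have sizes $n+r$ and $n$, and grades $\ell$ and $k$.*

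*(a) Suppose that, for each $\lambda_0\in\mathbb C$, $L(\lambda)$ is equivalent to $\operatorname{diag}(P(\lambda),I_r)$ through rational matrices that are defined and invertible at $\lambda_0$. Then $L$ is an $\ell$-ification of $P$.*

*(b) Suppose that $L$ and $P$ are ternary, that $\det L=\det P$, and that $L(x)$ and $P(x)$ have nullity at most one for all $x\in\mathbb C^3\setminus\{0\}$. Then $L$ is a strong $\ell$-ification of $P$.*

*Proof.* The Smith form is determined by the greatest common divisors of the minors of each order. In (a), these divisors vanish to the same order at every point for both matrices. In (b), on each line and for both matrices, the minors of order $n+r-1$ have no common root, and the determinants agree. Reversal just interchanges $a$ and $b$. ∎

A polynomial basis of a rational subspace is *minimal* if it has full column rank at every $\lambda_0\in\mathbb C$ and the leading coefficients of its columns are independent. The column degrees of a minimal basis of $\ker P$, or of $\ker P^\top$, are the right, or left, *minimal indices* of $P$.

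### 2.2. $\mathbb M_A$-structured matrix polynomials and inertia

Let $g\in\{2,3\}$ be the number of homogeneous variables. For $A\in GL(g,\mathbb C)$ put $\mathbb M_A[P](x)=P(Ax)$. Let $A\bar A=I$ and $\sigma=\pm1$. We say that $P$ is *$\mathbb M_A$-structured with sign $\sigma$* if $\sigma\,\mathbb M_A[P]=P^*$. For $g=2$, the matrices

$$A_1=I_2,\qquad A_2=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad A_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}$$

give the (skew-)Hermitian, $*$-alternating and $*$-(anti-)palindromic structures of [6].

Set $\Gamma_A=\{x\ne0:A\bar x=x\}$. Let $\kappa=1$ if $\sigma=1$, and $\kappa=\mathrm i$ if $\sigma=-1$. As $x\mapsto A\bar x$ is an antilinear involution, $\Gamma_A\cup\{0\}$ is the real span of a basis of $\mathbb C^g$. Hence $P$ is structured if and only if $\kappa P(x)$ is Hermitian for all $x\in\Gamma_A$. We let $\operatorname{In}P(x)$ list the numbers of positive, negative and zero eigenvalues of $\kappa P(x)$.

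**Definition 2.3.** Let $L$ and $P$ have the same structure and sizes $n+r$ and $n$. Then $L$ is *inertia-preserving* for $P$ if

$$\operatorname{In}L(x)=\operatorname{In}P(x)+(r,0,0)\qquad\text{for all }x\in\Gamma_A.$$

A template is inertia-preserving if this holds for every structured $P$.

**Remark 2.4.** It suffices to treat one structure. Given $A$ and $A'$ as above, choose $\Theta\in GL(g,\mathbb C)$ with $\Theta\Gamma_{A'}=\Gamma_A$. The map $P\mapsto\kappa\,\mathbb M_\Theta[P]$ turns the structure $(A,\sigma)$ into $(A',1)$ and respects Definition 2.3. It also respects strong $\ell$-ifications and, for $g=2$, minimal indices [13].

## 3. Inertia-preserving generalized companion ℓ-ifications

In this section $\ell=2h$, $k=m\ell$ with $m\ge2$, and $\mu=\lambda^h$. We begin with the palindromic structure. Group the coefficients of (1.1) as

$$R=\sum_{c=-h}^{h}\lambda^cP_{mh+c},\qquad X_t=\sum_{c=0}^{h-1}\lambda^{-c}P_{(m+t+1)h-c},\qquad Y_t=\sum_{c=0}^{h-1}\lambda^{c}P_{(m-t-1)h+c}$$

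for $t=1,\dots,m-1$, and put $X_0=Y_0=0$. Then

$$\mu^{-m}P=R+\sum_{t=1}^{m-1}\big(\mu^{t+1}X_t+\mu^{-t-1}Y_t\big).\tag{3.1}$$

Let $\beta_t=t+1$ for $t<m-1$, and $\beta_{m-1}=1$. Let $B$ be the block column, and $\widehat B$ the block row, with blocks

$$B_i=-\delta_{i1}\mu^{-1}I-(i-1)X_{i-1}+\beta_i\mu X_i,\qquad \widehat B_i=-\delta_{i1}\mu I-(i-1)Y_{i-1}+\beta_i\mu^{-1}Y_i$$

for $i=1,\dots,m-1$. Let $E$ be the $(m-1)\times(m-1)$ block matrix with $I_n$ on the first superdiagonal and zeros elsewhere. With $F=I-\mu E$ and $\widehat F=I-\mu^{-1}E^\top$, define

$$L_P(\lambda)=\mu\begin{bmatrix}R+I+\sum_{t=1}^{m-1}t\beta_tY_tX_t&\widehat B\\ B&F\widehat F\end{bmatrix}.\tag{3.2}$$

All exponents of $\lambda$ inside the bracket lie in $[-h,h]$, so $L_P$ is a polynomial of grade $\ell$. We number its block rows and columns $0,\dots,m-1$.

Let $\star\in\{\top,*\}$. Replacing $P$ by $\operatorname{rev}_kP^\star$ changes $R(\lambda),X_t(\lambda),Y_t(\lambda)$ into $R^\star(1/\lambda),Y_t^\star(1/\lambda),X_t^\star(1/\lambda)$. Therefore

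$$L_{\operatorname{rev}_kP^\star}=\operatorname{rev}_\ell\,(L_P)^\star.\tag{3.3}$$

The weights in (3.2) come from the Helmert matrix. For $1\le i,t\le m-1$, let $c_{it}=1$ if $i\le t$, $c_{it}=-t$ if $i=t+1$, and $c_{it}=0$ otherwise. The columns of $(c_{it})$ are orthogonal, and $\sum_ic_{it}^2=t\beta_t$.

**Lemma 3.1.** *Let $G$ be the block column, and $\widehat G$ the block row, with blocks*

$$G_i=-\delta_{i1}\mu^{-1}I+\sum_tc_{it}\mu^{t-i+1}X_t,\qquad \widehat G_i=-\delta_{i1}\mu I+\sum_tc_{it}\mu^{i-t-1}Y_t .$$

*Then*

$$\mu^{-1}L_P=\begin{bmatrix}I&\widehat G\\0&F\end{bmatrix}\begin{bmatrix}\mu^{-m}P&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\G&\widehat F\end{bmatrix}.\tag{3.4}$$

*Proof.* For $i<m-1$, the difference $c_{it}-c_{i+1,t}$ is $-(i-1)$ if $t=i-1$, is $i+1$ if $t=i$, and is zero otherwise. Hence $G_i-\mu G_{i+1}=B_i$. Also $G_{m-1}=B_{m-1}$, so $FG=B$. Likewise $\widehat G\widehat F=\widehat B$.

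In $\widehat GG$, orthogonality of the columns cancels every product $Y_sX_t$ with $s\ne t$, which leaves

$$\widehat GG=I-\sum_t\big(\mu^{t+1}X_t+\mu^{-t-1}Y_t\big)+\sum_tt\beta_tY_tX_t .$$

Adding (3.1) gives the leading block of (3.2). ∎

**Theorem 3.2.** *Let $P$ be any polynomial (1.1), regular or singular, of grade $k=m\ell$ with $\ell$ even and $m\ge2$.*

*(a) $L_P$ is a strong $\ell$-ification of $P$.*

*(b) The left and right minimal indices of $L_P$ are those of $P$ increased by $(k-\ell)/2$.*

*(c) If $P$ is $*$-palindromic, then $L_P$ is $*$-palindromic and inertia-preserving.*

*Proof.* (a) We apply Lemma 2.2(a). At $\lambda_0\ne0$ the equivalence is given by (3.4). For $\lambda_0=0$, consider the block column

$$V=\mu^{m-1}\begin{bmatrix}I\\-\widehat F^{-1}G\end{bmatrix},\qquad\text{which satisfies}\qquad L_PV=\begin{bmatrix}P\\0\end{bmatrix}$$

by (3.4). We have $(\widehat F^{-1}G)_i=\sum_{j\le i}\mu^{j-i}G_j$. The sum $\sum_{j\le i}c_{jt}$ equals $i$ for $t\ge i$ and vanishes for $t<i$. Thus

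$$V_i=\mu^{m-1-i}\Big(I-i\sum_{t\ge i}\mu^{t+1}X_t\Big),\qquad i=0,\dots,m-1 .$$

Each $\mu X_t$ is a polynomial vanishing at $0$. So $V$ is a polynomial and $V_{m-1}(0)=I$.

Let $W$ be the submatrix of $L_P$ in block rows $1,\dots,m-1$ and block columns $0,\dots,m-2$. By (3.2), $W(0)=-I$. Let $U$ consist of $V$ followed by the first $m-1$ block columns of $I_{mn}$. Then $U(0)$ is invertible and

$$L_PU=\begin{bmatrix}P&\ast\\0&W\end{bmatrix}.$$

As $W(0)$ is invertible, this gives the equivalence at $0$. Hence $L_P$ is an $\ell$-ification of $P$. Applying this to $\operatorname{rev}_kP^\top$ and using (3.3) shows that it is strong.

(b) Let $Z$ be a minimal basis of $\ker P$, with column degrees $\epsilon_j$. The matrix $V(\lambda_0)$ has full column rank for every $\lambda_0$, by its first block if $\lambda_0\neq0$ and by its last block otherwise. So $VZ$ has full column rank everywhere and, by (a), it is a basis of $\ker L_P$.

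By (3.3) and the identity $W(0)=-I$, the submatrix of $L_P$ in block rows $0,\dots,m-2$ and block columns $1,\dots,m-1$ has $-I$ as its coefficient of $\lambda^\ell$. The last $m-1$ blocks of a null vector of $L_P$ are therefore obtained from its first block through a rational matrix that is bounded at infinity. The first block of $VZ$ is $\mu^{m-1}Z$. Hence the columns of $VZ$ have degrees $\epsilon_j+(m-1)h$ and independent leading coefficients, so $VZ$ is minimal. The left indices follow from (3.3), because reversal preserves minimal indices.

(c) The structure follows from (3.3). A point of $\Gamma_{A_3}$ is $x=(\zeta,\bar\zeta)$. With $\lambda=\zeta/\bar\zeta$ we have

$$P(x)=|\zeta|^k\mu^{-m}P(\lambda),\qquad L_P(x)=|\zeta|^\ell\mu^{-1}L_P(\lambda).$$

Since $|\lambda|=1$, the values of $\widehat G$ and $\widehat F$ are the conjugate transposes of those of $G$ and $F$. Thus (3.4) is a congruence, and Sylvester's law of inertia applies. ∎

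**Corollary 3.3.** *Let $\ell$ be an even proper divisor of $k$. For every $A\in GL(2,\mathbb C)$ with $A\bar A=I$, and either sign, there is an inertia-preserving $\mathbb M_A$-structured generalized companion $\ell$-ification whose blocks have degree at most two in $P_0,\dots,P_k$. It increases all minimal indices by $(k-\ell)/2$. For the palindromic and even structures it can be chosen to be real whenever $P$ is real.*

*Proof.* Apply Remark 2.4 with $A'=A_3$, and take $\kappa^{-1}\mathbb M_{\Theta^{-1}}[L_{\kappa\mathbb M_\Theta[P]}]$. For $A_3$ and $A_2$ we may use the real matrices $\Theta=I$ and $\Theta=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$, respectively. ∎

**Example 3.4.** For $k=6$ and $\ell=2$,

$$L_P=\begin{bmatrix}P_2+\lambda(P_3+I+2P_1P_5+2P_0P_6)+\lambda^2P_4&2P_1-\lambda^2I&P_0-\lambda P_1\\2\lambda^2P_5-I&2\lambda I&-\lambda^2I\\\lambda^2P_6-\lambda P_5&-I&\lambda I\end{bmatrix}.$$

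If $P$ is $*$-palindromic and $|\lambda|=1$, then $\lambda^{-1}L_P(\lambda)\succeq0$ if and only if $\lambda^{-3}P(\lambda)\succeq0$.

## 4. Inertia-preserving quadratifications of ternary matrix polynomials

Let $S=\mathbb C[x_1,x_2,x_3]$, and let $S_j$ be the space of forms of degree $j$. By Remark 2.4 we only consider Hermitian polynomials, for which $\Gamma_I=\mathbb R^3\setminus\{0\}$. Throughout this section,

$$r=(d-1)n,\qquad s=n\binom d2=\dim S_{d-2}^{\,n}.$$

**Theorem 4.1.** *Let $d\ge2$, and let $P\in S_{2d}^{n\times n}$ be Hermitian. Assume that*

*(H1) $\det P$ is nonzero and squarefree;*

*(H2) the map $X\mapsto\operatorname{tr}(\operatorname{adj}(P)X)$ from $S_{2d}^{n\times n}$ to $S_{2dn}$ is onto.*

*Then there is a Hermitian $Q\in S_2^{dn\times dn}$ such that*

*(a) $\det Q=\det P$;*

*(b) $Q$ is a strong quadratification of $P$;*

*(c) $\operatorname{In}Q(x)=\operatorname{In}P(x)+(r,0,0)$ for all $x\in\mathbb R^3\setminus\{0\}$.*

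**Remark 4.2.** For $n=1$ we have $\operatorname{adj}P=1$, so (H2) always holds. For every $n$, both hypotheses are generic. Indeed, by [4, Th. 5.1], a general form in $S_{2dn}$ is the determinant of a matrix in $S_{2d}^{n\times n}$. So the determinant map is dominant, and its differential, which is the map in (H2), is onto on a nonempty Zariski-open set. Condition (H1) also defines such a set. The Hermitian matrices are a real form of $S_{2d}^{n\times n}$, so those that violate (H1) or (H2) lie in a proper real algebraic subset.

### 4.1. Dual bases from points of the curve $\det P=0$

A *system of nodes* consists of points $p_1,\dots,p_s\in\mathbb C^3\setminus\{0\}$ and row vectors $u_1,\dots,u_s\in\mathbb C^{1\times n}$ such that

- **(N1)** no two of the $2s$ vectors $p_1,\dots,p_s,\bar p_1,\dots,\bar p_s$ are proportional;
- **(N2)** the map $\operatorname{ev}_j:S_j^n\to\mathbb C^s$, $y\mapsto(u_iy(p_i))_{i=1}^s$, is bijective for $j=d-2$.

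Both conditions are open.

**Lemma 4.3.** *If $f=\det P$ is nonzero and squarefree, there is a system of nodes in which each $p_i$ is a smooth point of the curve $f=0$ and each $u_i$ is a row of $\operatorname{adj}P(p_i)$. In particular, $u_iP(p_i)=0$.*

*Proof.* Suppose that fewer than $s$ pairs have been chosen, satisfying (N1) and giving independent functionals on $S_{d-2}^n$. Take $y\ne0$ in the common kernel of these functionals. The vector $\operatorname{adj}(P)y$ is nonzero and has degree less than $\deg f$. Since $f$ is squarefree, there is an irreducible component of the curve on which $\operatorname{adj}(P)y$ has only finitely many zeros.

This component has infinitely many nonreal projective points, because some ratio of coordinates takes all but finitely many complex values on it. The curve has finitely many singular points. So we can choose a nonreal smooth point $p$, distinct from the previous points and their conjugates, with $\operatorname{adj}P(p)\,y(p)\ne0$. Take a row $u$ of $\operatorname{adj}P(p)$ with $uy(p)\ne0$. The new functional is independent of the previous ones, and after $s$ steps we obtain (N2). ∎

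Each system of nodes provides a substitute for the block-Kronecker dual minimal bases. Let $J_j=\ker\operatorname{ev}_j$, so that $J=\bigoplus_jJ_j$ is a graded submodule of $S^n$.

**Lemma 4.4.** *For any system of nodes, $\operatorname{ev}_j$ is onto for $j\ge d-2$, and there are $N\in S_{d-1}^{n\times dn}$ and $K\in S_1^{r\times dn}$ for which*

$$0\longrightarrow S^{r}\xrightarrow{\ K^*\ }S^{dn}\xrightarrow{\ N\ }J\longrightarrow0\tag{4.1}$$

*is exact. If $x\neq0$ is not proportional to any $p_i$, then $N(x)$ and $K^*(x)$ have full rank and $\ker N(x)=\operatorname{range}K^*(x)$.*

*Proof.* Choose a linear form $t$ with $t(p_i)\ne0$ for all $i$. Under evaluation, multiplication by $t$ becomes an invertible diagonal matrix. Hence $t$ is a nonzerodivisor on $D=S^n/J$. By (N2), it also follows that $\operatorname{ev}_j$ is injective for $j\le d-2$ and onto for $j\ge d-2$.

Consequently $(D/tD)_j$ has dimension $n(j+1)$ for $0\le j\le d-2$ and is zero for $j\ge d-1$. Now $D/tD$ is a quotient of $\widetilde S^{\,n}$, where $\widetilde S=S/(t)$ is a polynomial ring in two variables. Comparing dimensions gives

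$$D/tD=\big(\widetilde S/\widetilde S_{\ge d-1}\big)^n.$$

The ideal $\widetilde S_{\ge d-1}$ is generated by the $d$ monomials of degree $d-1$. Their relations are freely generated by $d-1$ linear ones, which are the rows of the Kronecker pencil.

Since $t$ is a nonzerodivisor on $S$ and on $D$, a minimal graded free resolution of $D$ reduces modulo $t$ to one of $D/tD$ (see [9]). The ranks and degrees in the two resolutions therefore agree, which gives (4.1).

Finally, take a form that vanishes at every $p_i$ but not at $x$. It annihilates $D$. After inverting it, $0\to S^r\to S^{dn}\to S^n\to0$ becomes split exact, so it stays exact when evaluated at $x$. ∎

The columns of $N$ can be any basis of $J_{d-1}$, and those of $K^*$ any basis of the linear relations among them. Taking adjoints, we see that $K(x)$ and $N^*(x)$ have full rank and $\ker K(x)=\operatorname{range}N^*(x)$ whenever $x\ne0$ is not proportional to any $\bar p_i$.

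**Lemma 4.5.** *Let $N$ and $K$ be as in Lemma 4.4. Let $P\in S_{2d}^{n\times n}$ be Hermitian, satisfy (H1), and have $u_iP(p_i)=0$ for all $i$. Then $P=NMN^*$ for some Hermitian $M\in S_2^{dn\times dn}$. Moreover,*

$$\mathcal L=\begin{bmatrix}M&K^*\\K&0\end{bmatrix}$$

*has the following properties.*

*(a) $\mathcal L(x)$ and $P(x)$ have equal nullity if $x\ne0$ is not proportional to any $p_i$ or $\bar p_i$.*

*(b) $\operatorname{In}\mathcal L(x)=\operatorname{In}P(x)+(r,r,0)$ for real $x\ne0$.*

*(c) $(-1)^r\det\mathcal L=\gamma\det P$ for a constant $\gamma>0$.*

*Proof.* The columns of $P$ lie in $J$, so $P=NY$ with $Y\in S_{d+1}^{dn\times n}$. As $P$ is Hermitian,

$$N(\bar p_i)Y(\bar p_i)u_i^*=\big(u_iP(p_i)\big)^*=0.$$

By (N1) and Lemma 4.4, there are unique vectors $c_i\in\mathbb C^r$ with $Y(\bar p_i)u_i^*=K^*(\bar p_i)c_i$. Since $\operatorname{ev}_d$ is onto, there is $Z\in S_d^{r\times n}$ with $u_iZ^*(p_i)=c_i^*$ for all $i$.

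The columns of $(Y-K^*Z)^*$ then lie in $J$. Hence $Y-K^*Z=M_1N^*$ for some $M_1\in S_2^{dn\times dn}$. Since $NK^*=0$, we get $P=NM_1N^*$, and we take $M=(M_1+M_1^*)/2$.

(a) At such a point, $(v,c)$ is a null vector of $\mathcal L$ exactly when $v=N^*w$ and $MN^*w=-K^*c$. Given $w$, a solution $c$ exists if and only if $NMN^*w=0$, and it is then unique.

(b) By (N1), no real point is proportional to a $p_i$ or a $\bar p_i$. At a real point, $T=[\,N^*\ \ K^*(KK^*)^{-1}]$ is therefore invertible, and $KT=[\,0\ \ I_r]$. Congruence by $\operatorname{diag}(T,I_r)$ takes $\mathcal L$ to

$$\begin{bmatrix}P&\ast&0\\\ast&\ast&I_r\\0&I_r&0\end{bmatrix},\qquad\text{which is congruent to}\qquad P\oplus\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix}.$$

(c) For $\varepsilon\ne0$, taking a Schur complement gives

$$(-1)^r\det\begin{bmatrix}M&K^*\\K&-\varepsilon I_r\end{bmatrix}=\varepsilon^r\det\big(M+\varepsilon^{-1}K^*K\big).\tag{4.2}$$

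So the left side is a real form of degree $2dn$ for all real $\varepsilon$, including $\varepsilon=0$. By (a) and continuity, $\det\mathcal L$ vanishes on the curve $\det P=0$. By (H1) it is a constant multiple of $\det P$, and (b) shows that $\gamma>0$. ∎

### 4.2. Restoring the determinant

*Proof (of Theorem 4.1).* Put $f=\det P$ and take the nodes of Lemma 4.3.

*Step 1: the construction can be made smooth in $P$.* Let $P'$ range over a small neighborhood of $P$ in the real space of Hermitian elements of $S_{2d}^{n\times n}$. Since $\nabla f(p_i)\ne0$, the implicit function theorem gives smooth maps $P'\mapsto p_i'$, equal to $p_i$ at $P$, with $\det P'(p_i')=0$. Let $u_i'$ be the row of $\operatorname{adj}P'(p_i')$ in the same position as $u_i$. Then $u_i'P'(p_i')=0$, and the open conditions (N1), (N2) and (H1) persist. So Lemmas 4.4 and 4.5 apply to $P'$.

All the linear maps used in those lemmas have rank independent of $P'$:

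- $\operatorname{ev}_j$ is onto for $j\ge d-2$;
- $N:S_j^{dn}\to S_{j+d-1}^n$ has image $J_{j+d-1}$, of codimension $s$, for $j\ge0$;
- $K^*(\bar p_i')$ has rank $r$.

For a smooth family of linear maps of constant rank, the kernels have smooth local bases, and the minimum-norm solutions of consistent systems vary smoothly. Hence $N$, $K$, $Y$, $c_i$, $Z$ and $M$ can be chosen, in this order, as smooth functions of $P'$. The constant $\gamma(P')$ is then smooth too.

*Step 2: the determinant.* Define

$$\mathcal L(P',\varepsilon)=\begin{bmatrix}M(P')&K(P')^*\\K(P')&-\varepsilon I_r\end{bmatrix},\qquad \Psi(P',\varepsilon)=\frac{(-1)^r\det\mathcal L(P',\varepsilon)}{\gamma(P')}.$$

By (4.2), $\Psi$ is a smooth map into the real forms of degree $2dn$. By Lemma 4.5(c),

$$\Psi(P',0)=\det P'.$$

The derivative of $\Psi$ with respect to $P'$ at $(P,0)$ is thus $X\mapsto\operatorname{tr}(\operatorname{adj}(P)X)$, for Hermitian $X$. It is onto. Indeed, by (H2) every real form is the image of some complex $X$. It is then also the image of $X^*$, and hence of $(X+X^*)/2$.

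The implicit function theorem gives a continuous curve $\varepsilon\mapsto P^{(\varepsilon)}$ with $P^{(0)}=P$ and

$$\Psi(P^{(\varepsilon)},\varepsilon)=f\tag{4.3}$$

for small $\varepsilon$. Write $\mathcal L_\varepsilon=\mathcal L(P^{(\varepsilon)},\varepsilon)$.

*Step 3: nullity and inertia.* By (H2), $\operatorname{adj}P(x)\ne0$ for every complex $x\ne0$, so $P(x)$ has nullity at most one. The same is true of $\mathcal L_0(x)$. Away from the $p_i$ and $\bar p_i$, this is Lemma 4.5(a). At those points, a larger nullity would force the gradient of $\det\mathcal L_0=\pm\gamma f$ to vanish, whereas they are smooth points of the curve.

The second smallest singular value of $\mathcal L_0(x)$ therefore has a minimum $\rho>0$ on the unit sphere of $\mathbb C^3$. Fix $\varepsilon>0$ so small that

$$\|\mathcal L_\varepsilon(x)-\mathcal L_0(x)\|_2<\rho$$

on this sphere. Then $\mathcal L_\varepsilon(x)$ has nullity at most one there.

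Let $x$ be a real unit vector. All eigenvalues of $\mathcal L_0(x)$, except possibly one, have modulus at least $\rho$. By Weyl's inequality, the corresponding eigenvalues of $\mathcal L_\varepsilon(x)$ are nonzero and have the same signs. By (4.3), $\det\mathcal L_\varepsilon(x)$ is a positive multiple of $\det\mathcal L_0(x)$. So the remaining eigenvalue has the same sign for both matrices, or vanishes for both. With Lemma 4.5(b), we obtain

$$\operatorname{In}\mathcal L_\varepsilon(x)=\operatorname{In}P(x)+(r,r,0).\tag{4.4}$$

*Step 4: the quadratification.* Let $Q=M+\varepsilon^{-1}K^*K$, with $M$ and $K$ taken at $P^{(\varepsilon)}$. This is a Hermitian matrix of quadratic forms, and it is the Schur complement of $-\varepsilon I_r$ in $\mathcal L_\varepsilon$. Hence $Q(x)$ and $\mathcal L_\varepsilon(x)$ have equal nullity, and

$$\operatorname{In}\mathcal L_\varepsilon(x)=\operatorname{In}Q(x)+(0,r,0)$$

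for real $x$. Now (4.4) and the homogeneity of $Q$ give (c).

By (4.2) and (4.3), $\det Q$ is a positive multiple of $f$. Multiplying $Q$ by a positive constant gives (a), and then Lemma 2.2(b) gives (b). ∎

### 4.3. Ternary forms

**Corollary 4.6.** *Let $f\ne0$ be a squarefree real ternary form of degree $2d\ge2$. Then $f=\det Q$ for a $d\times d$ complex Hermitian matrix $Q$ of quadratic forms that has at least $d-1$ positive eigenvalues at each real $x\ne0$. In particular,*

$$\{x\in\mathbb R^3:f(x)\ge0\}=\{x\in\mathbb R^3:Q(x)\succeq0\}.$$

*Proof.* For $d=1$ take $Q=f$. Otherwise apply Theorem 4.1 with $n=1$. ∎

For nonnegative forms, repeated factors cause no difficulty.

**Theorem 4.7.** *A real ternary form $f$ of degree $2d\ge2$ is nonnegative on $\mathbb R^3$ if and only if $f=\det Q$ for a $d\times d$ complex Hermitian matrix $Q$ of quadratic forms with $Q(x)\succeq0$ for all $x\in\mathbb R^3$.*

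*Proof.* Such a determinant is clearly nonnegative. Conversely, let $f\ne0$ be nonnegative, the zero form being trivial. Write $f=f_1f_2^2$ with $f_1,f_2$ real and $f_1$ squarefree. By continuity $f_1\ge0$.

Every complex ternary form of degree $e\ge1$ is the determinant of an $e\times e$ matrix of linear forms [7] (see also [1]). So $f_2=\det T$ with $T$ linear. Then $T^*T$ is positive semidefinite on $\mathbb R^3$ and has determinant $f_2^2$.

Corollary 4.6 gives a positive semidefinite $Q_1$ with $\det Q_1=f_1$, and we take $Q=\operatorname{diag}(Q_1,T^*T)$. If $f_1$ or $f_2$ is constant, we omit its block and rescale. ∎

**Example 4.8.** With $q=x_1^2+x_2^2+x_3^2$, the Robinson form is

$$f=q^3-4q\,(x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2)+9x_1^2x_2^2x_3^2 .$$

It is nonnegative and has no positive semidefinite real symmetric quadratic representation [2, Th. 1.1]. So complex entries cannot be avoided in Theorem 4.7. In this case a Hermitian representation can be written down directly:

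$$Q=\begin{bmatrix}q&2x_1x_2&2x_1x_3\\2x_1x_2&q&2\omega x_2x_3\\2x_1x_3&2\bar\omega x_2x_3&q\end{bmatrix},\qquad \omega=\frac{9+5\sqrt7\,\mathrm i}{16}.$$

Since $|\omega|=1$ and $16\operatorname{Re}\omega=9$, we have $\det Q=f$. The other principal minors, $q$ and $q^2-4x_i^2x_j^2$, are nonnegative.

**Remark 4.9.** Write the matrix of Theorem 4.7 as $Q=\sum_{i,j}x_ix_jQ_{ij}$ with $Q_{ij}=Q_{ji}$, and put $\Phi(X)=\sum_{i,j}X_{ij}Q_{ij}$. Then $\Phi(zz^*)=Q(\operatorname{Re}z)+Q(\operatorname{Im}z)\succeq0$. So the nonnegative ternary forms of degree $2d$ are exactly the forms $\det\Phi(xx^\top)$, where $\Phi:\mathbb C^{3\times3}\to\mathbb C^{d\times d}$ is a positive linear map.

If $\Phi$ is decomposable, then $Q=\sum_jC_jxx^\top C_j^*$, and $f$ is a sum of squares by the Cauchy–Binet formula. Hence every nonnegative ternary form that is not a sum of squares comes from an indecomposable positive map. For $d=2$ all these positive maps are decomposable [17], and we recover Hilbert's theorem that nonnegative ternary quartics are sums of squares.

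## 5. There are no inertia-preserving templates of odd grade or with affine blocks

The next result shows that the two special features of (3.2), its even grade and its products of coefficients, are both necessary.

**Theorem 5.1.** *Fix an $\mathbb M_A$-structure for polynomials in one parameter, and let $1\le\ell<k$.*

*(a) If $\ell$ is odd and $\kappa P\succeq0$ on $\Gamma_A$, then no polynomial of grade $\ell$ and size larger than $n$ is inertia-preserving for $P$.*

*(b) No real-affine map $P\mapsto L(P)$, from structured $n\times n$ polynomials of grade $k$ to structured polynomials of grade $\ell$ and any fixed size, is inertia-preserving.*

*Consequently, for a proper divisor $\ell$ of $k$, inertia-preserving generalized companion $\ell$-ifications exist if and only if $\ell$ is even. Their least possible degree in $P_0,\dots,P_k$ is then two.*

*Proof.* By Remark 2.4 we may assume that the structure is Hermitian.

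(a) Such a polynomial $L$ would satisfy $L(x)\succeq0$ and $-L(x)=L(-x)\succeq0$ for real $x\ne0$. So $L(x)=0$, although $L(x)$ must have a positive eigenvalue.

(b) Let $p$ be a product of $k$ pairwise nonproportional real linear forms. Write $L(tpI_n)=L(0)+tD$ for $t\in\mathbb R$. At each real zero $x\ne0$ of $p$, the matrix $L(0)(x)+tD(x)$ is positive semidefinite for all $t$, so $D(x)=0$. As $D$ has grade $\ell<k$, it follows that $D=0$. Then $L(pI_n)=L(0)$, which is impossible because $pI_n$ and $0$ have different inertias wherever $p\ne0$.

The last assertion follows from (a) with $P=0$, from (b), and from Corollary 3.3. ∎

**Remark 5.2.** Theorem 4.7 does not extend to more variables. It is a known consequence of the Noether–Lefschetz theorem that, for $d\ge2$, the determinants of $d\times d$ matrices of quadratic forms in four variables lie in a proper algebraic subset of the forms of degree $2d$ (see [1] and [4, §1]). Such a subset cannot contain the open cone of positive forms. Adding $\sum_{j>4}x_j^{2d}$ to a positive form outside it gives counterexamples in any larger number of variables.

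## 6. Conclusions

We have shown that $\ell$-ifications of even grade can preserve inertia, which linearization templates cannot do. In one parameter, an explicit formula of degree two in the coefficients works for every structured polynomial and every even proper divisor $\ell$ of $k$. In two parameters, inertia-preserving quadratifications with the same determinant exist under (H1) and (H2). The scalar case yields a positive semidefinite Hermitian quadratic determinantal representation of every nonnegative ternary form.

Three questions remain open here:

1. Can (H2) be removed when $n\ge2$ and the curve $\det P=0$ is smooth? The hypothesis fails, for instance, for real symmetric $2\times2$ polynomials. Their three entries generate a subspace of $S_{4d}$ of dimension at most $3\binom{2d+2}2-3<\binom{4d+2}2$.
2. For which $k$ and $\ell$ is there an inertia-preserving template that keeps real symmetric polynomials real? Corollary 3.3 only guarantees a complex Hermitian output in that case.
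3. Does Theorem 4.7 hold with entries of any even degree dividing $2d$?
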